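\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\DeclareMathOperator{\mean}{\mathbf{E}}
\DeclareMathOperator{\ord}{ord}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Multiperiodic Sequences:\\ Zipf's Law without Hilberg's Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
D\k{e}bowski's multiperiodic process is a deterministic sequence with given periods $\pi_k$ and randomly drawn seeds. Assume that $\pi_k/k\to c>0$. Then the process obeys Zipf's law and Hilberg's law, its block entropy being $t^{\beta+o(1)}$ with $\beta=c/(1+c)$. We ask how much of this entropy is present in the block frequencies of a single sequence. The question arises because the process, contrary to the original claim, need not be ergodic. If the least common denominator of the first $m$ symbol frequencies has $m^{\theta+o(1)}$ digits, then the Hilberg exponent of every sequence lies between $c\theta/(1+c)$ and $c\theta/(1+c\theta)$. For each $c>0$ and $\theta\in(0,1)$, one choice of periods realizes this whole interval. Another choice gives every sequence a block entropy of order $\log t$, which is the least possible. For nondecreasing periods, we prove a lower bound $\exp(\mathrm{const}\sqrt{\log t\log\log t})$. We also show that for such periods the exponent can still fall below $\beta$, even if $\pi_k=ck+O(k^\gamma)$ with an arbitrarily small $\gamma>0$.
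\end{abstract}

\section{Introduction}

Hilberg's law is the hypothesis that the block entropy of natural language grows like a fractional power of the block length \cite{Hilberg}. A stationary model may satisfy it for two different reasons. Each text that the model generates may contain a rich variety of blocks, or the texts may be monotonous but differ from one another. To get a simple model of the first kind, D\k{e}bowski \cite{Multi} introduced multiperiodic processes and derived Hilberg's law for them from the growth of their periods, by way of Zipf's and Heaps' laws. We determine how far this derivation extends to individual texts.

Our notation is as follows. We write $H$ for the Shannon entropy, $\log$ and $\ln$ for the binary and natural logarithms, and $K_1^t:=(K_1,\ldots,K_t)$. As in \cite{Multi}, the relation $f\sim g$ means that $\log f/\log g\to1$. Further, $f\ll g$ means $f=O(g)$, and $f\asymp g$ means $f\ll g\ll f$.

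A multiperiodic sequence is specified by periods $\pi_k\ge2$ and seeds $\sigma_k\in\{1,\ldots,\pi_k\}$. The symbol $k$ fills every $\pi_k$-th position left vacant by the smaller symbols, starting from the $\sigma_k$-th one. Independent uniform seeds yield the multiperiodic process $(K_t)$. We call the periods \emph{asymptotically linear} if $\pi_k/k\to c\in(0,\infty)$, and we then put $\beta:=c/(1+c)$. Such periods give Zipf's law for the symbol frequencies $p_k$ and Hilberg's law for the process:
\begin{align}\label{Laws}
p_k\sim k^{-1/\beta},\qquad H(K_1^t)\sim t^\beta .
\end{align}

Let $H_\sigma(t)$ be the entropy of the frequency distribution of blocks of length $t$ in the sequence with seeds $\sigma$. Theorem~4 of \cite{Multi} states that every multiperiodic process is ergodic, which would give $H_\sigma(t)=H(K_1^t)$. That theorem is incorrect. Ergodicity is equivalent to a coprimality condition, which fails for the periods $1+\lceil ck\rceil$ used in \cite{Multi} and can be restored by taking nondecreasing prime periods.

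It turns out that $H_\sigma(t)$ is governed by the arithmetic of the periods. Let $N_m$ be the least common denominator of $p_1,\ldots,p_m$. For asymptotically linear periods with any given $c>0$, we obtain three results.
\begin{enumerate}
\item If $\log N_m\sim m^\theta$ and $H_\sigma(t)\sim t^b$, then
\begin{align}\label{Range}
\frac{c\theta}{1+c}\le b\le\frac{c\theta}{1+c\theta}.
\end{align}
For each $\theta\in(0,1)$ there are periods for which every $b$ in this interval occurs, the upper end for almost all seeds. Hence the ergodic components of a process satisfying (\ref{Laws}) can have any Hilberg exponent in $(0,\beta]$.
\item There are periods for which $H_\sigma(t)\asymp\log t$ for all seeds, and no slower growth is possible.
\item If the periods are nondecreasing, then $H_\sigma(t)$ exceeds every power of $\log t$. Yet for each $\gamma>0$ there are nondecreasing periods $\pi_k=ck+O(k^\gamma)$ and a number $\eta>0$ such that $H_\sigma(t)\ll t^{\beta-\eta}$ for all seeds.
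\end{enumerate}

The first two results use the fact that consecutive periods $v,v-1,v-2,\ldots$ act as a single clock of period $v$. This device is unavailable for nondecreasing periods. There we choose the periods so that the prime factors of the numbers $\pi_k$ and $\pi_k-1$ nearly cancel in all partial products of $(\pi_k-1)/\pi_k$.

\paragraph{Organization of the article.}
Section~\ref{secContext} reviews earlier work. Section~\ref{secMain} presents the theorems with their proofs. Section~\ref{secConclusion} states what remains open.

\section{Research context}\label{secContext}

\subsection{Hilberg's law and ergodic components}

\paragraph{Santa Fe processes.}
A power-law term in the block entropy can come entirely from the choice of an ergodic component. The standard example is the Santa Fe process \cite{SantaFe}, whose components are memoryless. Multiperiodic processes were proposed as a contrast to it, their seeds not being shift-invariant. In our examples with $\theta<1$, shift-invariant functions of the seeds nevertheless account for all but a vanishing fraction of $H(K_1^t)$.

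\paragraph{Multiperiodic processes.}
The bounds on $H(K_1^t)$ in \cite{Multi} do not need ergodicity. We borrow two ideas from their proof, the bound on waiting times and the recovery of seeds from first occurrences \cite[Theorems 7 and 13]{Multi}. We reprove what we use.

\subsection{Related deterministic sequences}

\paragraph{Mancala sequences.}
For $\pi_k=k+1$ and unit seeds, the multiperiodic sequence lists the moves of the game Tchoukaillon. Betten \cite{Betten} and Broline and Loeb \cite[Proposition 6]{BL} showed that its first $m$ pits have period $\operatorname{lcm}(1,\ldots,m+1)$, although they have $(m+1)!$ conceivable states. Jones, Taalman, and Tongen \cite{JTT} described the states that occur. Theorem~\ref{thPeriod} extends the period formula to arbitrary periods and seeds. Those works do not consider entropy.

\paragraph{Toeplitz words.}
Filling vacant positions periodically is the construction of Toeplitz sequences \cite{JK}. For words generated by iterating one finite pattern, Cassaigne and Karhum\"aki \cite{CK} found that the polynomial growth of the number of blocks depends on the greatest common divisor of the pattern length and the number of holes. This is the closest precedent that we know for the role of divisibility below.

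\subsection{Road map of examples}

All periods in the table are asymptotically linear, so all the processes satisfy (\ref{Laws}). Following \cite{Multi}, we call periods \emph{increasing} if $\pi_{k+1}\ge\pi_k$ for all $k$.
\begin{center}
\begin{tabular}{lcclc}
periods & increasing & ergodic & $H_\sigma(t)$ & Theorem\\ \hline
least prime above $ck$ & yes & yes & $\sim t^\beta$ & \ref{thErgodic}, \ref{thExponents}\\
runs with prime tops & no & no & $\sim t^b$, any $b\in(0,\beta)$ & \ref{thRange}\\
runs with smooth tops & no & no & $\asymp\log t$ & \ref{thLog}\\
balanced periods & yes & no & $\ll t^{\beta-\eta}$ & \ref{thBalanced}
\end{tabular}
\end{center}

\section{Multiperiodic sequences and their entropy}\label{secMain}

We first find the ergodic components of a multiperiodic process and bound their entropy. Next we show that the bounds are attained. Increasing periods are treated last.

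\subsection{Definition and ergodicity}

We assume throughout that $\sum_k1/\pi_k=\infty$. It suffices to consider positive times. The following description is equivalent to the original one by \cite[Theorem 2]{Multi}.

\begin{definition}[multiperiodic sequence]
Let $\pi_k\ge2$ and $\sigma_k\in\{1,\ldots,\pi_k\}$ be integers, with $\sigma_k=1$ infinitely often. Put $\mathcal S_1:=\mathbb N$. Given $\mathcal S_k$, assign the ranks $1,2,\ldots$ to its elements in increasing order. Set $k_t:=k$ for those $t\in\mathcal S_k$ whose rank is congruent to $\sigma_k$ modulo $\pi_k$, and let $\mathcal S_{k+1}$ consist of the other elements.
\end{definition}

Each unit seed fills the first vacant position, so every $k_t$ is defined. Independent uniform seeds $\Sigma_k$ equal $1$ infinitely often almost surely, and they define the process $(K_t)$. The density of $\mathcal S_k$ and the frequency of the symbol $k$ are
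\begin{align*}
f_k:=\prod_{j<k}\frac{\pi_j-1}{\pi_j},\qquad p_k:=f_k-f_{k+1}=\frac{f_k}{\pi_k}.
\end{align*}
Thus $N_m$ is also the least common denominator of $f_1,\ldots,f_{m+1}$.

The \emph{truncation at $m$} is the sequence $(\min\{k_t,m+1\})_{t\in\mathbb N}$. It depends only on $\sigma_1,\ldots,\sigma_m$. It also determines these seeds, since $\sigma_k$ is the rank in $\mathcal S_k$ of the first occurrence of $k$. Deleting its first term lowers the ranks in each $\mathcal S_k$ by $0$ or $1$, so the result is again a truncation with the same periods.

\begin{theorem}\label{thPeriod}
For any seeds, the truncation at $m$ has least period $N_m$.
\end{theorem}
\begin{proof}
If $d$ is a period and $k\le m$, then $dp_k$ counts the occurrences of $k$ within one period, so it is an integer. Conversely, suppose that $dp_k$ is an integer for all $k\le m$. If $\mathcal S_k$ is $d$-periodic, a shift by $d$ raises ranks in $\mathcal S_k$ by $df_k=\pi_k\cdot dp_k$, a multiple of $\pi_k$. Hence $\mathcal S_{k+1}$ is $d$-periodic, and the claim follows by induction.
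\end{proof}

Since all truncations are periodic and $f_k\to0$, the limiting block frequencies of $(k_t)$ define a stationary probability measure $P_\sigma$. Its block entropy is $H_\sigma(t)$. Under $P_\sigma$, the truncation at $m$ is uniformly distributed over $N_m$ shifts.

\begin{theorem}\label{thErgodic}
The multiperiodic process is stationary, and its ergodic component is almost surely $P_\Sigma$. The process is ergodic if and only if
\begin{align}\label{Coprime}
\gcd(\pi_k,\pi_j-1)=1\quad\text{for all }j<k.
\end{align}
This condition holds for increasing prime periods. It fails for $\pi_k=1+\lceil ck\rceil$ with any $c>0$.
\end{theorem}
\begin{proof}
The truncated process is uniform on $\Pi_m:=\pi_1\cdots\pi_m$ sequences, which the shift permutes in cycles of length $N_m$. So it is stationary, and it is ergodic exactly when $N_m=\Pi_m$. Both properties are tested on cylinder sets, so the process has them exactly when all its truncations do. By the Birkhoff theorem, the ergodic component of a realization is given by its block frequencies.

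The ratio $N_m/N_{m-1}$ is the denominator of $N_{m-1}p_m$. If $N_{m-1}=\Pi_{m-1}$, then $N_{m-1}p_m=\prod_{j<m}(\pi_j-1)/\pi_m$. Induction gives criterion (\ref{Coprime}). Increasing primes satisfy it because $1\le\pi_j-1<\pi_k$.

Let $\pi_k=1+\lceil ck\rceil$. For irrational $c$, the number $\lceil ck\rceil$ has each parity infinitely often, which violates (\ref{Coprime}). For $c=a/b$, take a prime $q\nmid a$. Then $q$ divides $\pi_{bq}-1$, and it divides $\pi_{bi}$ whenever $ai\equiv-1\pmod q$.
\end{proof}

\begin{example}
Let $\pi_k=k+1$. Between consecutive occurrences of the symbol $2$ there are exactly two elements of $\mathcal S_3$. The symbol $3$ takes every fourth element of $\mathcal S_3$, so it falls either always on the first member of such a pair or always on the second. These are invariant events of probability $1/2$. Thus the step in the proof of \cite[Theorem 4]{Multi} asserting that all states communicate fails already for three symbols.
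\end{example}

\subsection{Block entropy}

From now on the periods are asymptotically linear. Summing logarithms gives
\begin{align}\label{Zipf}
f_k=k^{-1/c+o(1)},\qquad p_k=k^{-1/\beta+o(1)}.
\end{align}
A \emph{window} is a set of consecutive positions.

\begin{lemma}\label{lemBounds}
Fix $\epsilon\in(0,\beta)$. For all large $t$ and $m$ and for all seeds, every window of length $t$ contains all symbols $k\le t^{\beta-\epsilon}$, and
\begin{align}\label{Sandwich}
\log N_{\lfloor t^{\beta-\epsilon}\rfloor}\le H_\sigma(t)\le\log N_m+t\,m^{-1/c+\epsilon}.
\end{align}
The same inequalities hold for $H(K_1^t)$ with $\Pi$ in place of $N$.
\end{lemma}
\begin{proof}
Let $T_k$ count the elements of $\mathcal S_k$ in the window. We have $T_1=t$ and $T_{k+1}\ge T_k(1-1/\pi_k)-1$, whence
\begin{align}\label{Survivors}
T_k\ge tf_k-k.
\end{align}
By (\ref{Zipf}), this is at least $\pi_k$ for all $k\le t^{\beta-\epsilon}$ once $t$ is large. So all these symbols occur in the window. Their first occurrences reveal the corresponding seeds of the shifted sequence, and hence its whole truncation at $\lfloor t^{\beta-\epsilon}\rfloor$. This proves the lower bounds.

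For the upper bounds, describe the truncation at $m$ first and then each symbol separately. The second stage adds at most
\begin{align}\label{Tail}
t\sum_{k>m}p_k\log\frac1{p_k}=t\,m^{-1/c+o(1)}
\end{align}
to the entropy.
\end{proof}

The mean number of distinct symbols in a window is at most $m+tf_{m+1}$ for every $m$. Together with Lemma~\ref{lemBounds}, this shows that the mean is $\sim t^\beta$. So every measure $P_\sigma$ obeys Heaps' law as well as Zipf's law. To describe its entropy, let $\theta^-$ and $\theta^+$ be the lower and upper limits of $\log\log N_m/\log m$. They lie in $[0,1]$, since $N_m\le\Pi_m$.

\begin{theorem}\label{thExponents}
For asymptotically linear periods, we have $H(K_1^t)\sim t^\beta$. For all seeds, we have $H_\sigma(t)\ge(1-o(1))\log t$ and
\begin{align*}
\frac{c\theta^-}{1+c}\le\liminf_{t\to\infty}\frac{\log H_\sigma(t)}{\log t}
\le\limsup_{t\to\infty}\frac{\log H_\sigma(t)}{\log t}\le\frac{c\theta^+}{1+c\theta^+}.
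\end{align*}
Moreover, $H_\sigma(t)\sim t^\beta$ if and only if $\log N_m\sim m$.
\end{theorem}
\begin{proof}
The displayed bounds follow from (\ref{Sandwich}) with $m=\lceil t^{1/(\theta^++1/c)}\rceil$. The same computation applies to $H(K_1^t)$, because $\log\Pi_m\sim m$. The logarithmic bound follows from (\ref{Sandwich}), (\ref{Zipf}), and $N_m\ge1/p_m$.

If $\log N_m\sim m$, both displayed bounds equal $\beta$. Otherwise $\log N_m\le m^\theta$ for some $\theta<1$ and infinitely many $m$. For $t=\lceil m^{\theta+1/c}\rceil$, inequality (\ref{Sandwich}) then gives $H_\sigma(t)\le t^{c\theta/(1+c\theta)+o(1)}$, and $c\theta/(1+c\theta)<\beta$.
\end{proof}

In particular, taking for $\pi_k$ the least prime above $ck$ gives an ergodic source that satisfies (\ref{Laws}), as intended in \cite{Multi}.

\subsection{Examples}

\begin{definition}[run]
The symbols $j,\ldots,j+\ell-1$ form a run of length $\ell$ with top $v>\ell$ if their periods are $v,v-1,\ldots,v-\ell+1$.
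\end{definition}

\begin{lemma}\label{lemRun}
Each symbol of such a run occupies one residue class modulo $v$ of the ranks in $\mathcal S_j$. The choices of seeds in the run correspond bijectively to the assignments of distinct residues to its symbols. Each of these symbols has frequency $f_j/v$, and $f_{j+\ell}=f_j(v-\ell)/v$.
\end{lemma}
\begin{proof}
Suppose that $h$ symbols have been placed, so that the vacant ranks form $v-h$ classes modulo $v$. Taking every $(v-h)$-th vacant rank selects exactly one class, and the seed specifies which one. The claims follow by induction on $h$.
\end{proof}

\subsubsection{Runs with prime tops}

The next theorem shows that interval (\ref{Range}) cannot be narrowed. It also shows that the Hilberg exponent may depend on the seeds.

\begin{theorem}\label{thRange}
For every $c>0$ and $\theta\in(0,1)$, there are periods with $\pi_k/k\to c$ and $\log N_m\sim m^\theta$ such that:
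\begin{enumerate}
\item For every $b$ in interval (\ref{Range}), some seeds give $H_\sigma(t)\sim t^b$.
\item The seeds $\sigma_k=1$ give $b=c\theta/(1+c)$.
\item Independent uniform seeds give $b=c\theta/(1+c\theta)$ almost surely.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Periods.} Put $m_1:=1$, $\ell_i:=\lceil m_i^{1-\theta}\rceil$, and $m_{i+1}:=m_i+\ell_i$. Let the symbols $m_i,\ldots,m_{i+1}-1$ form a run whose top $v_i$ is the least prime above $cm_i+\ell_i$. We have $i\asymp m_i^\theta$. The prime number theorem gives $\pi_k/k\to c$ and
\begin{align}\label{Harmonic}
\sum_{j<i}\frac{\ell_j}{v_j}=\Bigl(\frac1c+o(1)\Bigr)\ln m_i.
\end{align}
The symbols of run $i$ have frequency $\prod_{j<i}(v_j-\ell_j)/(v_1\cdots v_i)$, and the prime $v_i$ exceeds each factor of the numerator. By induction, $N_{m_{i+1}-1}=v_1\cdots v_i$. Hence $\log N_m\sim m^\theta$.

\emph{Seeds.} Let $R_i\subset\mathbb Z/v_i\mathbb Z$ be the set of residues occupied by run $i$. For $\delta\in[\theta,1]$, call the seeds $\delta$-\emph{spread} if:
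\begin{enumerate}
\item[(a)] $R_i$ is a union of $a_i\le v_i^{1-\delta+o(1)}$ arcs.
\item[(b)] For every $\epsilon>0$ and all large $i$, among any $n\ge v_i^{\delta+\epsilon}$ consecutive integers, the number with residues in $R_i$ lies between $(1-\epsilon)n\ell_i/v_i$ and $(1+\epsilon)n\ell_i/v_i$.
\end{enumerate}
Such seeds exist for each $\delta$. Take $a_i:=\lceil m_i^{1-\delta}\rceil\le\ell_i$. Starting at residue $1$, alternate $a_i$ occupied and $a_i$ vacant arcs. Let the first $h$ occupied arcs have total length $\lceil h\ell_i/a_i\rceil$, and let the first $h$ vacant arcs have total length $\lceil h(v_i-\ell_i)/a_i\rceil$. The count in (b) is then $n\ell_i/v_i+O(\ell_i/a_i)$, which suffices. Assign the residues to the symbols in increasing order, so that each run begins with a unit seed. For $\delta=1$, all seeds are equal to $1$.

Random seeds are almost surely $\theta$-spread. Indeed, (a) is trivial, and by Lemma~\ref{lemRun} the set $R_i$ is a uniform subset of size $\ell_i$. In (b) we may assume that $\epsilon<1-\theta$ and, by splitting longer intervals, that $n\le3v_i^{\theta+\epsilon}$. The count is then hypergeometric with mean $\gg v_i^\epsilon$. The Chernoff bound holds for sampling without replacement \cite{Hoeffding}, so run $i$ violates (b) with probability at most $2v_i^2\exp(-C_\epsilon v_i^\epsilon)$, where $C_\epsilon>0$. Since $v_i\gg i$, the Borel--Cantelli lemma applies.

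All three claims will follow once we prove that $\delta$-spread seeds satisfy
\begin{align}\label{Spread}
H_\sigma(t)\sim t^{\theta/(\delta+1/c)}.
\end{align}

\emph{Phases.} Consider the first $I$ runs, and place a window of length $t$ uniformly modulo $v_1\cdots v_I$. For $i\le I$, let $\Phi_i$ be the number of elements of $\mathcal S_{m_i}$ preceding the window, reduced modulo $v_i$. The phases $\Phi_1,\ldots,\Phi_I$ determine the shifted truncation at $m_{I+1}-1$, which has $v_1\cdots v_I$ equally likely values. Hence the phases are independent and uniform.

Let $n_i$ count the elements of $\mathcal S_{m_i}$ in the window. It is a function of $\Phi_1,\ldots,\Phi_{i-1}$, and $\mean n_i=tf_{m_i}$. We say that the window \emph{meets} run $i$ if it contains a symbol of that run. In this case the content of the window determines $\Phi_i$, because the residue of that symbol is fixed by $\sigma$.

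\emph{Lower bound.} Fix a small $\epsilon>0$ and a large $i_0$ from which (b) holds. By (\ref{Survivors}), we have $n_{i_0}\gg t$ for large $t$. If $n_j\ge v_j^{\delta+\epsilon}$ for $i_0\le j<i$, then (b) and (\ref{Harmonic}) give
\begin{align*}
n_i\ge n_{i_0}\prod_{i_0\le j<i}\Bigl(1-(1+\epsilon)\frac{\ell_j}{v_j}\Bigr)\gg t\,m_i^{-(1+2\epsilon)/c},
\end{align*}
with a constant independent of $i$ and $t$. Put $\lambda:=1/(\delta+2\epsilon+(1+2\epsilon)/c)$. For large $t$, induction shows that $n_i\ge v_i^{\delta+\epsilon}$ whenever $i\ge i_0$ and $m_i\le t^\lambda$. By (b), every window meets all these runs. It also meets the runs $i<i_0$, by Lemma~\ref{lemBounds}. So the window determines $\gg t^{\lambda\theta}$ independent phases, and $H_\sigma(t)\gg t^{\lambda\theta}$. Letting $\epsilon\to0$ gives the lower bound in (\ref{Spread}).

\emph{Upper bound.} Let run $I$ contain the symbol $\lceil t^{2c}\rceil$. By (\ref{Tail}), truncating after this run changes the entropy by $o(1)$. Put $Y_i:=\Phi_i$ if the window meets run $i$, and $Y_i:=*$ otherwise. The truncated window can be reconstructed from $Y_1,\ldots,Y_I$, one run at a time.

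A uniformly placed interval of length $n$ meets an arc of length $h$ with probability at most $(h+n)/v_i$. Since $\Phi_i$ is independent of $n_i$, property (a) yields
\begin{align*}
\rho_i:=P(Y_i\ne*)\le\frac{\ell_i+a_i\,tf_{m_i}}{v_i}\le\frac{\ell_i}{v_i}+t\,m_i^{-\delta-1/c+o(1)}.
\end{align*}
Moreover, $H(Y_i)\le\rho_i\log(ev_i/\rho_i)\le\rho_i\log(ev_i^2)+1/v_i$. Therefore
\begin{align*}
H_\sigma(t)\ll\log t\,\sum_{i\le I}\Bigl(\frac{\ell_i}{v_i}+\min\bigl\{1,\,t\,m_i^{-\delta-1/c+o(1)}\bigr\}\Bigr).
\end{align*}
The first terms sum to $O(\log t)$ by (\ref{Harmonic}). There are $O(M^\theta)$ runs with $M\le m_i<2M$, and $\theta<\delta+1/c$. So the second terms sum to at most $t^{\theta/(\delta+1/c)+o(1)}$. This proves (\ref{Spread}).
\end{proof}

\subsubsection{Runs with smooth tops}

An integer is called $y$-\emph{smooth} if it has no prime factor above $y$. Using $3$-smooth tops, we reach the order of the logarithmic bound in Theorem~\ref{thExponents}.

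\begin{theorem}\label{thLog}
For every $c>0$, there are periods with $\pi_k/k\to c$ such that $H_\sigma(t)\asymp\log t$ for all seeds.
\end{theorem}
\begin{proof}
Let $1=s_1<s_2<\cdots$ be the $3$-smooth numbers. Since $\log3$ is irrational, we have $\epsilon_i:=s_{i+1}/s_i-1\to0$. Fix an integer $r>1/c$ and put $m_1:=1$. Given $m_i$, let $z_i$ be the least $3$-smooth number not below $cm_i/s_i$. Stage $i$ starts at the symbol $m_i$ and consists of $r$ runs, each with top $z_is_{i+1}$ and length $z_i(s_{i+1}-s_i)$. Thus
\begin{align*}
m_{i+1}=m_i+rz_is_i\epsilon_i\ge m_i(1+cr\epsilon_i).
\end{align*}
It follows that $m_i\ge s_i^{cr-o(1)}$, so $m_i/s_i\to\infty$ and $z_is_i=(c+o(1))m_i$. Hence $m_{i+1}/m_i\to1$. All periods of stage $i$ lie in $(z_is_i,z_is_{i+1}]$, so $\pi_k/k\to c$.

By Lemma~\ref{lemRun}, each run of stage $i$ multiplies the density of vacant positions by $s_i/s_{i+1}$. Hence $f_{m_i}=s_i^{-r}$, and the symbols in the $h$-th run of this stage satisfy
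\begin{align*}
1/p_k=z_i\,s_i^{r-h+1}s_{i+1}^{h}.
\end{align*}
So every $1/p_k$ is a $3$-smooth integer. The least common multiple of the $3$-smooth integers up to $B$ is at most $B^2$, whence $N_m\le m^{2/\beta+o(1)}$. Taking $m=\lceil t^{2c}\rceil$ in (\ref{Sandwich}) gives $H_\sigma(t)\ll\log t$. The reverse bound is in Theorem~\ref{thExponents}.
\end{proof}

\begin{example}
For $c=1$ it suffices to rearrange the periods $\pi_k=k+1$, reversing them within each interval $(s_i,s_{i+1}]$:
\begin{align*}
2;\ 3;\ 4;\ 6,5;\ 8,7;\ 9;\ 12,11,10;\ 16,15,14,13;\ 18,17;\ \ldots
\end{align*}
The frequencies are then $1/(s_is_{i+1})$. The process has block entropy $t^{1/2+o(1)}$, while each of its sequences has block entropy of order $\log t$.
\end{example}

\subsection{Increasing periods}

\subsubsection{A lower bound}

Logarithmic entropy is impossible for increasing periods. Let $\Psi(x,y)$ count the $y$-smooth integers up to $x$, and put $L(x):=\exp\sqrt{\ln x\ln\ln x}$. We use the estimate of Canfield, Erd\H{o}s, and Pomerance \cite{CEP}: for fixed $a>0$,
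\begin{align}\label{CEP}
\Psi(x,L(x)^a)=x\,L(x)^{-1/(2a)+o(1)}.
\end{align}

\begin{theorem}\label{thLower}
For increasing asymptotically linear periods and all seeds,
\begin{align*}
H_\sigma(t)\ge\exp\Bigl(\bigl(\sqrt{\beta/2}-o(1)\bigr)\sqrt{\ln t\ln\ln t}\Bigr).
\end{align*}
\end{theorem}
\begin{proof}
Put $x:=\pi_m\asymp m$ and $y:=\lfloor L(x)^{1/\sqrt2}\rfloor$. By (\ref{Sandwich}), it suffices to prove that $\log N_m\ge y^{1-o(1)}$. The numbers $A_k:=N_mf_k$ with $k\le m+1$ are positive integers. They satisfy $A_k\le N_m$ and $A_{k+1}=A_k(\pi_k-1)/\pi_k$. Below, only indices $k\le m$ are counted.

Suppose that at least $m/2$ periods are $y$-smooth. By (\ref{CEP}), some value $a$ is taken $r\ge m/(2\Psi(x,y))=y^{1-o(1)}$ times. These occurrences are consecutive, starting at an index $j$. Since $A_j(a-1)^r/a^r$ is an integer, $a^r$ divides $A_j$. So $\log N_m\ge r$.

Otherwise, more than $m/2$ periods have a prime factor above $y$. Some interval of $y$ consecutive integers then contains $r\gg y$ such periods, counted with multiplicity. Let $j$ be the first index with $\pi_j$ in this interval. Consider a period $a$ in the interval, of multiplicity $r_a$, and a prime $q>y$ dividing it. From index $j$ through the last occurrence of $a$, the numbers $\pi_k-1$ lie in $[a-y,a-1]$, so none of them is divisible by $q$. Hence $q^{r_a}$ divides $A_j$. Distinct values $a$ in the interval give distinct primes $q$. Thus $N_m\ge A_j\ge y^r$.
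\end{proof}

\subsubsection{Balanced periods}

Monotonicity does not, however, preserve the exponent $\beta$, even for periods very close to linear.

\begin{theorem}\label{thBalanced}
Let $c>0$, $0<\gamma\le2/5$, and $\theta:=1-\gamma/5$. There are increasing periods $\pi_k=ck+O(k^\gamma)$ with $\log N_m\le m^{\theta+o(1)}$. Consequently, for all seeds,
\begin{align*}
\limsup_{t\to\infty}\frac{\log H_\sigma(t)}{\log t}\le\frac{c\theta}{1+c\theta}<\beta.
\end{align*}
\end{theorem}
\begin{proof}
In this proof, $p$, $q$, and $q'$ denote primes. Let $X$ run over the powers of two from a large $X_0$ onward. We write $A\lesssim B$ if $A\ll B(\log X)^{O(1)}$, with constants depending on $c$ and $\gamma$. Put $z:=X^{2\gamma/5}$ and let $Y$ be the power of two in $[X^\gamma,2X^\gamma)$, so that $Y\asymp z^{5/2}$.

\emph{Reduction.} Let the first $\lfloor X_0/c\rfloor$ periods equal $2$. Divide each interval $(X,2X]$ into cells of length $Y$. We will place $\lfloor(x+Y)/c\rfloor-\lfloor x/c\rfloor$ periods in the cell $(x,x+Y]$, allowing repetitions, and list all periods in increasing order. Any such choice gives $\pi_k=ck+O(k^\gamma)$.

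Let $\mu(a)$ be the multiplicity of the period $a$, and let $\ord_p$ denote the exponent of $p$ in a factorization. Put $e_p(a):=\ord_p(a)-\ord_p(a-1)$. For a function $u$ on the integers of $(X,2X]$, define the seminorm
\begin{align*}
\|u\|:=\sum_{p\le2X/z}\ \max_{x\le2X}\Bigl|\sum_{X<a\le x}u(a)e_p(a)\Bigr|.
\end{align*}
We have $\ord_pN_m=\max_{0\le j\le m}\sum_{k\le j}e_p(\pi_k)$, and these partial sums are monotone along a stretch of equal periods. So it suffices to choose periods $a\in(X,2X]$ such that $a(a-1)$ is $(2X/z)$-smooth and
\begin{align}\label{Goal}
\|\mu\|\lesssim X/\sqrt z=X^\theta.
\end{align}
Summing over $X<\pi_m$ then bounds $\log N_m$, and Theorem~\ref{thExponents} bounds the entropy.

\emph{Random choice.} Let $\mathcal Q$ be the set of primes in $(z,2z]$, and let $g(n)$ count the members of $\mathcal Q$ that divide $n$. Then $g(n)=O(1)$ for $1\le n\le2X+1$. Put $w(a):=g(a)g(a-1)$. If $w(a)>0$, then $a(a-1)$ is $(2X/z)$-smooth. By the Chinese remainder theorem, the sum of $w$ over a cell is $\kappa Y+O(z^2)$, where
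\begin{align*}
\kappa:=\sum_{q,q'\in\mathcal Q,\ q\ne q'}\frac1{qq'}\asymp(\log X)^{-2}.
\end{align*}
Draw the periods of each cell independently, with probabilities proportional to $w$. Then $|\mean\mu(a)-w(a)/(c\kappa)|\lesssim z^2/Y\ll z^{-1/2}$. Since $\sum_p|e_p(a)|\ll\log X$, we get
\begin{align*}
\|\mean\mu-w/(c\kappa)\|\lesssim X/\sqrt z.
\end{align*}

For fixed $p\le2X/z$ and $x$, the sum $\sum_{X<a\le x}(\mu(a)-\mean\mu(a))e_p(a)$ consists of independent centered terms, one for each draw. The terms are $O(\log X)$, and their total variance is $\lesssim X/p$. By Bernstein's inequality and the union bound over $O(X^2)$ pairs $(p,x)$, there is an outcome in which all these sums are $\lesssim\sqrt{X/p}$ in absolute value. Fix such an outcome. Summation over $p$ gives $\|\mu-\mean\mu\|\lesssim X/\sqrt z$. To establish (\ref{Goal}), it remains to prove that $\|w\|\lesssim X/\sqrt z$.

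\emph{Cancellation.} Put $\Delta(n):=g(n-1)-g(n+1)$. A shift of the summation index gives
\begin{align*}
\sum_{X<a\le x}w(a)e_p(a)=\sum_{X<n\le x}\ord_p(n)\,g(n)\Delta(n)+O(\log X).
\end{align*}
The error terms contribute $\lesssim X/z$ to $\|w\|$. So we need $\sum_dE_d\lesssim X/\sqrt z$, where $d\le2X$ runs over the powers of primes $p\le2X/z$ and
\begin{align*}
E_d:=\max_{x\le2X}\Bigl|\sum_{X<n\le x,\ d\mid n}g(n)\Delta(n)\Bigr|.
\end{align*}

Let $q,q'\in\mathcal Q$. Among the multiples of $\operatorname{lcm}(d,q)$ in an interval, the numbers congruent to $1$ and to $-1$ modulo $q'$ have counts differing by at most one. Hence $E_d\ll z^2$, and all $d\le X/Y$ contribute $\ll Xz^2/Y\ll X/\sqrt z$. There are $O(\sqrt X)$ larger values of $d$ that are not prime, and each has $E_d\ll Y$. They contribute $\ll X^{1/2+\gamma}\le X^\theta$.

The remaining values are the primes in $(X/Y,2X/z]$. Cover them by $O(\log X)$ ranges $(P,2P]$, where $P$ is a power of two with $X/Y\le P\le2X/z$. Fix one range and put $M:=2X/P\ge z$. We have $P\gg X^{3/5}\ge z^3$. In particular, $g(pr)=g(r)$ for primes $p$ in the range. For an interval $J\subset[1,M]$ and an integer $n\in(P,2P]$, write
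\begin{align*}
S_J(n)&:=\sum_{r\in J}g(r)\Delta(rn)=\sum_{q\in\mathcal Q}\varphi_q(n),\\
\varphi_q(n)&:=\sum_{r\in J}g(r)\bigl(\mathbf 1\{q\mid rn-1\}-\mathbf 1\{q\mid rn+1\}\bigr).
\end{align*}
As a function on $\mathbb Z$, $\varphi_q$ is odd and $q$-periodic, so it has mean zero. It also satisfies
\begin{align*}
\max_n|\varphi_q(n)|\ll M/z,\qquad\sum_{n\bmod q}|\varphi_q(n)|\ll|J|.
\end{align*}
Hence the sum of $\varphi_q^2$ over $(P,2P]$ is $\ll P|J|M/z^2$. For $q\ne q'$, the product $\varphi_q\varphi_{q'}$ sums to zero over any $qq'$ consecutive integers, so its sum over $(P,2P]$ is $O(|J|^2)$. Thus
\begin{align*}
\sum_{P<n\le2P}S_J(n)^2\ll\frac{P|J|M}{z}+z^2|J|^2\ll\frac{P|J|M}{z}.
\end{align*}

We have $E_p\le\max_J|S_J(p)|$. Each interval $J$ is a disjoint union of $O(\log M)$ dyadic intervals, and all dyadic subintervals of $[1,M]$ have total length $O(M\log M)$. The Cauchy--Schwarz inequality therefore gives $\sum_{P<p\le2P}E_p^2\lesssim PM^2/z$. Applying it again, we obtain
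\begin{align*}
\sum_{P<p\le2P}E_p\lesssim PM/\sqrt z=2X/\sqrt z.
\end{align*}
Summing over the ranges proves (\ref{Goal}).
\end{proof}

\section{Conclusion}\label{secConclusion}

For asymptotically linear periods, Zipf's and Heaps' laws hold for the block frequencies of every multiperiodic sequence. Hilberg's law with the same exponent holds exactly when $\log N_m\sim m$. Without this arithmetic condition, the exponent of the ergodic components can take any smaller value, and their entropy can be logarithmic. Thus the growth rate $\pi_k/k\to c$ alone cannot extend the entropy law of \cite{Multi} to single sequences. For benchmarks that estimate entropy from the block frequencies of one long text, increasing prime periods are a safe choice.

We have not determined the least possible entropy for increasing periods, since a wide gap separates Theorems~\ref{thLower} and~\ref{thBalanced}. The first open question is whether increasing asymptotically linear periods can give $H_\sigma(t)=t^{o(1)}$.

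\end{document}
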